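# MINIMAX AND OPTIMALLY ADAPTIVE NONPARAMETRIC PREDICTION WHEN THE LAW OF THE SAMPLE SIZE IS NOT KNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $z$ be a bounded, nonconstant function with values in a Hilbert space. Let $U_1,\dots,U_N$ and $V_1,\dots,V_M$ be samples from an unknown distribution, whose sizes are random, observed and independent of the sampled values. We predict $\sum_{j\le M}z(V_j)$ from the first sample under squared error. Wilczyński found a minimax predictor in finite dimension, for constant $M$ and a known law of $N$. We find one for a family of partly specified laws, which covers known grouped probabilities and a known mean and range. For a completely unknown law, we give a predictor whose maximal risk is at most $4/3$ times the minimax risk under every law, and we show that no smaller factor is possible. If it is known that $N\ge\nu$, and the range of $z$ has diameter twice its radius, the best factor is $1+(\gamma+o(1))\nu^{-1/2}$ as $\nu\to\infty$, where $\gamma$ solves an eigenvalue equation.

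*Mathematics Subject Classification.* 62C20; Secondary 62G05.

*Key words and phrases.* Minimax prediction, random sample size, adaptation, Dirichlet process, ancillarity paradox.

## 1. Introduction

Let $U_1,U_2,\dots,V_1,V_2,\dots$ be independent random elements of a measurable space $(\mathcal Y,\mathcal B)$ with a common, completely unknown distribution $P$. Let $(N,M)$ be a pair of nonnegative random integers, independent of these elements, with law $f$. We always assume $0<E_fM^2<\infty$. Let $z$ be a bounded, measurable, nonconstant map from $\mathcal Y$ to a separable real Hilbert space $\mathbb H$. Having observed $N$, $M$ and $U_1,\dots,U_N$, we predict
$$Y=\sum_{j=1}^M z(V_j)$$
with loss $\|d-Y\|^2$. The loss $(d-Y)^TC(d-Y)$ on $R^k$ is covered by passing to $C^{1/2}z$, with $\mathbb H$ the range of $C^{1/2}$.

Wilczyński [15, Theorem 1] solved this problem in $R^k$ for constant $M$ and known $f$. His predictor depends on $f$, and our aim is to dispense with this knowledge. Theorem 1 gives an exactly minimax predictor for every class of laws that is *reducible* in the sense of Section 2. His theorem corresponds to a class with one element. Theorem 2 shows that the minimax risks of all laws can be attained simultaneously up to the factor $4/3$, and that this factor is sharp for every $z$. It also gives the sharp factors when $M$ is bounded or $N\ge1$.

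Minimax shrinkage of a bounded mean goes back to Hodges and Lehmann [8]. Our lower bounds use the Dirichlet priors of Ferguson [5], as do [14] and [15]. Following Brown's [4] ancillarity paradox, He [7] and Amrhein [1] showed that estimators of proportions which are minimax at each fixed size lose that property when the size is random. Unknown laws of $N$ were treated in [15, Theorem 3] and by Jokiel-Rokita [9] under the ordinary minimax criterion. If all laws are allowed, however, the worst case is the empty sample, and even a constant predictor is minimax. We therefore compare the risk under each law with the minimax risk for that law. Such ratios are familiar in adaptive estimation; see Armstrong, Kline and Sun [2].

Section 4 finds the exact size of the ancillarity paradox: the fixed-size predictor loses the factor $2$ in the worst case. Section 5 treats laws with $N\ge\nu$ for large $\nu$, where nonlinear shrinkage does better than linear. There we use the link between second-order minimaxity and ground states, due to Levit [10] and Bickel [3]. Sudijono, Dobriban and Tchetgen Tchetgen [13] recently combined this link with the van Trees inequality in a different problem.

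We do not find the exact minimax risk of every class of laws, nor the exact factor for a fixed $\nu\ge2$.

## 2. Minimax and adaptive predictors

Let $p_0$ and $r$ be the center and radius of the smallest closed ball containing $z(\mathcal Y)$. Put
$$p=E_Pz(U_1),\qquad \sigma^2=E_P\|z(U_1)-p\|^2,\qquad \bar Z=\frac1N\sum_{j=1}^Nz(U_j),$$
with $\bar Z=p_0$ if $N=0$. Given $(N,M)=(n,m)$, a predictor $d$ has risk
$$R_{n,m}(d,P)=m\sigma^2+E_P\|d-mp\|^2.\tag{1}$$
Its unconditional risk is $R(d,P,f)=E_fR_{N,M}(d,P)$.

For $0<A<\infty$ let
$$\varphi_A(n,m)=\frac A{A+1}\Big(m+\frac{m^2}{n+A}\Big),\qquad b_A(n,m)=\frac{mn}{n+A}.$$
Define both at $A=0$ and $A=\infty$ by taking limits. Since $0\le\varphi_A\le m^2$, dominated convergence shows that the maximum
$$v(f)=\max_{0\le A\le\infty}E_f\varphi_A(N,M)\tag{2}$$
is attained. Each function $b$ with $b(0,m)=0$ defines a *linear shrinkage predictor*
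$$d_b=Mp_0+b(N,M)(\bar Z-p_0).\tag{3}$$

We call a class $\mathcal F$ of laws *reducible to* $f_*\in\mathcal F$ if there is a Markov kernel $T$, sending each pair $(n,m)$ to a random pair $(N',M')$ of nonnegative integers, such that
$$E_T[N'\mid n,m]\le n,\qquad E_T[M'\mid n,m]=m,\qquad fT=f_*\ \text{ for all }f\in\mathcal F.\tag{4}$$
The value $N'$ may exceed $n$, so a reduction need not amount to discarding observations.

**Theorem 1.** *Let $\mathcal F$ be reducible to $f_*$, let $A_0$ attain the maximum in (2) for $f_*$, and put*
$$b(n,m)=E_T\big[b_{A_0}(N',M')\mid n,m\big].$$
*Then $d_b$ is minimax among all predictors, and*
$$\sup_{f\in\mathcal F}\sup_PR(d_b,P,f)=\inf_d\sup_{f\in\mathcal F}\sup_PR(d,P,f)=r^2v(f_*).$$

The identity kernel reduces $\{f\}$ to $f$, so $r^2v(f)$ is the minimax risk when $f$ is known. For constant $M$ and finite dimension this is [15, Theorem 1].

Now let $\mathcal F_{\nu,\mu}$ consist of all laws with $N\ge\nu$ and $M\le\mu$, where $\mu=\infty$ imposes no bound. Define the *price* of a predictor, and the least price, by
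$$\kappa(d;\nu,\mu)=\sup_{f\in\mathcal F_{\nu,\mu}}\frac{\sup_PR(d,P,f)}{r^2v(f)},\qquad \kappa(\nu,\mu)=\inf_d\kappa(d;\nu,\mu).$$

**Theorem 2.** *Let $\nu\in\{0,1\}$, $\mu\in\{2,3,\dots,\infty\}$ and $c=1/\mu$. Let $x$ be the unique solution in $(0,1/2]$ of*
$$(1-x)^3(1+x)=w(1+c-w),\qquad w=\begin{cases}x^2/(1-c),&\nu=0,\\ (1+c)/2,&\nu=1,\end{cases}\tag{5}$$
*and put $B=x^{-2}-1$. Then $\kappa(\nu,\mu)=1+1/B$, and this price is attained by*
$$d^*=Mp_0+M\sqrt{\frac N{N+B}}\,(\bar Z-p_0).\tag{6}$$
*In particular, if nothing is known about $f$, then $B=3$ and $\kappa(0,\infty)=4/3$.*

## 3. Proofs of the main results

In all proofs we translate and rescale $z$ so that $p_0=0$ and $r=1$. Then
$$\sigma^2+\|p\|^2\le1,\qquad \sup_P\|p\|=1.\tag{7}$$
With the convention $0/0=0$, formula (1) gives
$$R_{n,m}(d_b,P)=\alpha_b\sigma^2+\beta_b\|p\|^2,\qquad \alpha_b=m+\frac{b^2}n,\quad \beta_b=(m-b)^2.\tag{8}$$
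Throughout, $\lambda=1/(A+1)$. Minimizing a quadratic in $b$ shows that
$$\varphi_A\le(1-\lambda)\alpha_b+\lambda\beta_b,\quad\text{with equality for }b=b_A.\tag{9}$$
By (7)–(9), for all $b$ and $f$,
$$\max\Big\{v(f),\ \sup_PR(d_b,P,f)\Big\}\le\max\{E_f\alpha_b,\ E_f\beta_b\}.\tag{10}$$

**Lemma 1.** *The supremum of $\sigma^2$ over finitely supported distributions is $1$.*

*Proof.* Call the supremum $S^2$. By (7), $S\le1$. Let $Q$, with mean $q$, maximize the variance among distributions on a finite set $F\subset\mathcal Y$. For $y\in F$, the variance of $(1-t)Q+t\delta_y$ is
$$(1-t)\sigma^2(Q)+t(1-t)\|z(y)-q\|^2.$$
Its derivative at $t=0$ is nonpositive, so $\|z(y)-q\|\le S$. Thus any finitely many of the closed balls of radius $S$ about the points $z(y)$ intersect. These balls are weakly compact, so all of them intersect. Hence $S\ge r=1$. □

Let $Q$ be finitely supported, with mean $q$ and variance $s^2>0$. We may assume that $z$ is one-to-one on its support. Let $\Pi_A$, $0<A<\infty$, be the Dirichlet prior with parameter $AQ$.

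**Lemma 2.** *Every predictor $d$ satisfies*
$$\int R_{n,m}(d,P)\,d\Pi_A\ge s^2\varphi_A(n,m).\tag{11}$$
*Moreover, for each $m\ge1$ there is a real number $a$, not depending on $A$, such that*
$$\int R_{1,m}(d,P)\,d\Pi_A\ge s^2\big[(1-\lambda)(m+m^2a^2)+\lambda m^2(1-a)^2\big].\tag{12}$$

*Proof.* The Dirichlet moment and posterior formulas [5] give
$$\int\sigma^2\,d\Pi_A=(1-\lambda)s^2,\qquad \int\|p-q\|^2\,d\Pi_A=\lambda s^2,$$
and show that the Bayes predictor is $mq+b_A(n,m)(\bar Z-q)$. Apply (8), with center $q$, and (9) to obtain (11).

For $n=1$, the marginal law of $U_1$ is $Q$ for every $A$. The Bayes risk of $d$ therefore exceeds the least Bayes risk by $E_Q\|d-mq-m\lambda(z-q)\|^2$. Let $ma(z-q)$ be the orthogonal projection of $d-mq$ on the line spanned by $z-q$ in $L^2(Q;\mathbb H)$. Replacing $d$ by $mq+ma(z-q)$ does not increase the excess for any $A$. The Bayes risk of this last predictor is the right side of (12). □

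**Proof of Theorem 1.** By (11) and Lemma 1, every $d$ satisfies $\sup_PR(d,P,f_*)\ge v(f_*)$.

For the upper bound, let $\alpha(\lambda)$ and $\beta(\lambda)$ be the $f_*$-expectations of $\alpha_{b_A}$ and $\beta_{b_A}$. They are continuous on $[0,1]$ by dominated convergence. With $\lambda_0=1/(A_0+1)$, (9) gives
$$(1-\lambda)\alpha(\lambda)+\lambda\beta(\lambda)\le v(f_*)\le(1-\lambda_0)\alpha(\lambda)+\lambda_0\beta(\lambda).$$
Hence $(\lambda-\lambda_0)(\beta(\lambda)-\alpha(\lambda))\le0$. Letting $\lambda\to\lambda_0$, we get
$$\beta(\lambda_0)\le\alpha(\lambda_0)\ \text{ if }\lambda_0<1,\qquad \alpha(\lambda_0)\le\beta(\lambda_0)\ \text{ if }\lambda_0>0.\tag{13}$$
In every case, $\max\{\alpha(\lambda_0),\beta(\lambda_0)\}=v(f_*)$.

Fix $(n,m)$ and write $b'=b_{A_0}(N',M')$. By (4) and the Cauchy–Schwarz inequality,
$$b^2\le E_TN'\cdot E_T\frac{b'^2}{N'}\le nE_T\frac{b'^2}{N'},\qquad (m-b)^2\le E_T(M'-b')^2.$$
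In particular $b(0,m)=0$. Since $m=E_TM'$ and $fT=f_*$, it follows that $E_f\alpha_b\le\alpha(\lambda_0)$ and $E_f\beta_b\le\beta(\lambda_0)$ for all $f\in\mathcal F$. Now apply (10). □

**Proof of Theorem 2.** Note that $0\le c\le1/2$. On $[0,1/2]$, the left side of (5) decreases strictly from $1$ to $3/16$. The right side is nondecreasing there, because $w\le(1+c)/2$. It is below $1$ at $x=0$ and at least $3/16$ at $x=1/2$. So the root exists, is unique, and depends continuously on $c$. If $\nu=0$, then $x>1/3$, since at $1/3$ the left side is $32/81$ and the right side is at most $1/3$. For $\nu=c=0$ the root is $1/2$.

Put
$$\kappa=1+\frac1B=\frac1{1-x^2},\quad D=\frac w{1-w},\quad a_t=\sqrt{\frac t{t+B}},\quad \phi_A(t)=\frac A{A+1}\Big(c+\frac1{t+A}\Big).$$
Then $a_1=x$, and (5) gives
$$\kappa\phi_D(1)=(1-x)^2,\qquad\text{and}\quad \kappa\phi_D(0)=1\ \text{ if }\nu=0.\tag{14}$$

*Upper bound.* We claim that
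$$(1-a_n)^2\le\kappa\phi_D(n)\quad\text{for all integers }n\ge\nu.\tag{15}$$
Granting this, take $b=ma_n$. For $n\ge\nu$ and $m\le\mu$ we have $cm^2\le m$, so
$$\alpha_b\le m+\frac{m^2}{n+B}=\kappa\varphi_B,\qquad \beta_b\le\kappa\varphi_D.$$
By (10), the price of $d^*$ is at most $\kappa$.

By (14), the claim follows if $g_1\ge g_2$ on $[1,\infty)$, where
$$g_1(t)=\frac{(1-x)^2}{(1-a_t)^2},\qquad g_2(t)=\frac{\phi_D(1)}{\phi_D(t)}.$$
Both functions equal $1$ at $t=1$, and $g_2$ is concave. It thus suffices to prove $g_1'(t)\ge g_2'(1)$ for $t\ge1$. Differentiation gives
$$g_1'(t)=\frac{(1-x)^2}BJ(a_t),\quad J(a)=\frac{(1+a)^2}{a(1-a)},\qquad g_2'(1)=\frac{(1-w)^2}{1+c-w}.$$
The function $J$ has its minimum $8$ at $1/3$ and increases on $[1/3,1)$.

Let $\nu=0$. Then $a_t\ge x>1/3$, so $g_1'(t)\ge g_1'(1)=x(1+x)$. Substituting $cw=w-x^2$ in (5), we find
$$(1-w)^2=x(2-x)(1-x^2),\qquad g_2'(1)=\frac{wx(2-x)}{(1-x)^2}.$$
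With $u=x(1-x)\le1/4$, the first expression equals $u(2+u)\ge9u^2$. Hence $w\le1-3x+3x^2$. The required inequality follows from
$$(1+x)(1-x)^2-(2-x)(1-3x+3x^2)=(2x-1)(2x^2-4x+1),$$
since both factors on the right are nonpositive on $[1/3,1/2]$.

Let $\nu=1$. Then $1+c-w=w\ge1/2$. As $x\le1/2$,
$$w=(1-x)\sqrt{1-x^2}\ge(1-x)\big(1-\tfrac47x^2\big)\ge1-\tfrac87x.$$
Consequently
$$g_2'(1)\le\tfrac{128}{49}x^2\le\tfrac83x^2\le8x^2\,\frac{1-x}{1+x}\le g_1'(t).$$
This proves (15).

*Lower bound.* First let $\mu=m<\infty$, and suppose that some $d$ has price $k<\kappa$. Choose $Q$ with $s^2>k/\kappa$, and let $a$ be the number in (12). Take finitely many weights $\omega_n\ge0$, $n\ge\nu$, and the law with $M=m$ and $\Pr(N=n)$ proportional to $\omega_n$. For every $A$,
$$m^{-2}\sum_n\omega_n\int R_{n,m}(d,P)\,d\Pi_A\le k\sup_{A'}\sum_n\omega_n\phi_{A'}(n).\tag{16}$$
To evaluate the right side we use
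$$\phi_A(0)=c+(1-c)\lambda,\quad \phi_A(1)=(1-\lambda)(c+\lambda),\quad \phi_A(n)\le(1-\lambda)c+1/n.$$

Put $\omega=1-c-2x^2\ge0$. Give weight $1$ to size $1$ and weight $\omega/c$ to a size $n>1$. The function $(1-\lambda)(c+\lambda+\omega)$ is maximal at $\lambda=x^2$. Apply Lemma 2 in (16), and let $A\to\infty$ and then $n\to\infty$. This yields
$$s^2(c+a^2+\omega)\le\frac k\kappa(c+x^2+\omega).$$
Therefore $|a|<x$.

Next give weight $1$ to size $1$ and weight $\omega_0=(1+c-2w)/(1-c)\ge0$ to size $0$. This is allowed, since $\omega_0=0$ when $\nu=1$. The sum $\phi_A(1)+\omega_0\phi_A(0)$ is maximal at $\lambda=1-w$, that is, at $A=D$. Letting $A\to0$ in (16) and using (14), we get
$$s^2\big((1-a)^2+\omega_0\big)\le\frac k\kappa\big((1-x)^2+\omega_0\big).$$
Therefore $a>x$, a contradiction.

Finally, $\kappa(\nu,\infty)\ge\kappa(\nu,m)$ for every $m$. The case $\mu=\infty$ follows from the continuity of $x$ in $c$. □

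## 4. The price of the minimax predictor for fixed sample sizes

Let $d^1$ use, for each observed pair $(n,m)$, the predictor of Theorem 1 for the known law $\delta_{(n,m)}$. Its failure to be minimax under random sizes is the subject of [15, Theorem 2]. The next result measures this failure.

**Theorem 3.** *For $\mu\in\{2,3,\dots,\infty\}$, we have $\kappa(d^1;0,\mu)=2-1/\mu$.*

*Proof.* Put $c=1/\mu$, $A=1/(1-c)$ and $a=\sqrt{n/(n+A)}$. Then
$$(1-a)^2\le c+(1-c)(1-a^2)=c+\frac1{n+A}.$$
For $m\le\mu$, Theorem 1 and (10) with $b=ma$ give
$$R_{n,m}(d^1,P)\le v(\delta_{(n,m)})\le m+\frac{m^2}{n+A}=(2-c)\varphi_A(n,m).$$
Averaging over $f$ proves the upper bound.

For the lower bound, fix an integer $m$ with $2\le m\le\mu$. The coefficient $\beta$ of $d^1$ in (8) is $m^2$ at $n=0$. For $n\ge1$ it is at least $m$: either $\lambda_0=0$ and $\beta=m^2$, or $\beta\ge\alpha\ge m$ by (13).

Let $M=m$, and let $N$ equal $0$ with probability $1/m$ and $n\ge1$ otherwise. Taking $\|p\|\to1$ gives $\sup_PR(d^1,P,f)\ge2m-1$. On the other hand, (10) with $b(n,m)=m$ gives $v(f)\le m+m^2/n$. Let $n\to\infty$ and take the supremum over $m$. □

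The sample-mean rule $M\bar Z$, which [15, Theorem 3] proposes for an unknown law, has a still higher price. For the law $\delta_{(1,m)}$ its maximal risk is $m+m^2$, while $v=(m+1)^2/4$. The ratio tends to $4$ as $m\to\infty$.

## 5. The adaptive predictor when N is large

For $s>0$ define
$$G(s)=\min_{t\ge1}(st^2-2t)=\begin{cases}-1/s,&s\le1,\\ s-2,&s\ge1.\end{cases}$$
This function is concave and continuously differentiable, with $G'\ge1$. For $g>0$ let
$$e(g)=\inf\Big\{\int\big(4\chi'^2+G(g+u^2)\chi^2\big)\,du:\ \chi\in C_c^\infty(R),\ \int\chi^2=1\Big\}.$$
We use a standard fact about continuous potentials that tend to infinity [12, Chapter XIII]. The number $e(g)$ is a simple eigenvalue of $-4\,d^2/du^2+G(g+u^2)$. It has a positive $C^2$ eigenfunction, which attains the infimum in the form domain and is square integrable together with its derivative. By simplicity, this eigenfunction is even.

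The function $e$ is concave, hence continuous, and strictly increasing. A test function with $\chi(0)\ne0$ shows that $e(0+)=-\infty$. Also $e(1/2)>0$, because $G(1/2+u^2)>u^2-2$ for $u\neq0$ and
$$\int\big(4\chi'^2+(u^2-2)\chi^2\big)=\int(2\chi'+u\chi)^2\ge0.$$
Thus $e$ has a unique zero $\gamma$, and $0<\gamma<1/2$.

Let $\psi$ be the eigenfunction for $g=\gamma$. Put $h=-2\psi'/\psi$, and define $H(u)=h(\|u\|)u/\|u\|$ on $\mathbb H$, with $H(0)=0$.

**Theorem 4.** *There are absolute constants $K$ and $\nu_0$ with the following properties.*

(a) *For $\nu\ge\nu_0$, the predictor*
$$d^\nu=M\Big[\bar Z-r\,\frac{\nu^{1/4}-1}N\,H\Big(\frac{\nu^{1/4}(\bar Z-p_0)}r\Big)\Big]$$
*satisfies $\kappa(d^\nu;\nu,\infty)\le1+\gamma\nu^{-1/2}+K\nu^{-3/4}$.*

(b) *If $z(\mathcal Y)$ has diameter $2r$, then $\kappa(\nu,\infty)=1+(\gamma+o(1))\nu^{-1/2}$ as $\nu\to\infty$.*

(c) *For $\nu\ge\nu_0$, every predictor of the form (3) satisfies $\kappa(d_b;\nu,\infty)\ge1+\frac12\nu^{-1/2}-K/\nu$.*

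The condition in (b) holds if $z$ is real valued or has a centrally symmetric range. Since $\gamma<1/2$, parts (a) and (c) show, for every $z$, that no predictor (3) has the least price when $\nu$ is large.

Below, $K$ denotes absolute constants that may change from line to line. Put $W(u)=G(\gamma+u^2)$. The equation $4\psi''=W\psi$ gives
$$h^2-2h'=W,\qquad h''=hh'-W'/2,\qquad h(0)=0,\qquad h'(0)=\frac1{2\gamma}.\tag{17}$$

**Lemma 3.** *For $u>0$, we have $0<h'(u)\le h(u)/u\le1/(2\gamma)$ and $|h''(u)|\le Ku$.*

*Proof.* On $(0,\infty)$, $W$ increases and changes sign once. So $4\psi'(u)=\int_0^uW\psi$ first decreases from zero and then increases. It cannot return to zero, since $\psi$ would then increase forever. Hence $h>0$.

By (17), $(\psi^2h')'=-\psi^2W'/2<0$. If $h'(u_1)\le0$ for some $u_1>0$, then $h'<0$ and $h''<0$ beyond $u_1$, which contradicts $h>0$. Hence $h'>0$.

Put $j(u)=h(u)/u$ and $F=\psi^2(uh'-h)=u^2\psi^2j'$. Then $F(0)=0$ and
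$$F'=u^2\psi^2\big[j^2-G'(\gamma+u^2)\big].$$
Suppose that $F>0$ on a maximal interval $(u_0,u_1)\subset(0,\infty)$. There $j$ increases, and so does the bracket, because $G$ is concave. Since $F(u_0)=0$, the bracket is positive at points arbitrarily close to $u_0$, hence on the whole interval. So $F$ increases and $u_1=\infty$, and $F(u)/u$ is not integrable at infinity. But (17) and $W\ge-1/\gamma$ give
$$F/u\le\psi^2h'\le2\psi'^2+\psi^2/(2\gamma),$$
which is integrable. Therefore $F\le0$, so $h'\le j\le j(0+)=1/(2\gamma)$. The bound on $h''$ follows from (17) and $W'\le2u/\gamma^2$. □

*Proof of Theorem 4.* Put $\varepsilon=\nu^{-1/2}$, and take $\nu$ large.

(a) The map $H$ is continuously differentiable. At $u\ne0$ its derivative multiplies by $h'(\|u\|)$ along $u$, and by $h(\|u\|)/\|u\|$ on the orthogonal complement. By Lemma 3, $H$ is Lipschitz with constant $1/(2\gamma)$, and
$$\langle\xi,H(u+\xi)-H(u)\rangle\ge h'(\|u\|)\|\xi\|^2-K(\|u\|+\|\xi\|)\|\xi\|^3.\tag{18}$$

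Fix $P$, $n\ge\nu$ and $m\ge1$. Write
$$\tau=\frac\nu n,\quad \theta=1-\sqrt\varepsilon,\quad u=\frac p{\sqrt\varepsilon},\quad \rho=\|u\|,\quad \xi=\frac{\bar Z-p}{\sqrt\varepsilon},\quad \Delta=E\Big\|\frac{d^\nu}m-p\Big\|^2.$$
Then $E\xi=0$ and $E\|\xi\|^2=\sigma^2\tau\varepsilon$. Expanding the fourth power gives $E\|\xi\|^4\le48\tau^2\varepsilon^2$. Moreover,
$$n\Delta=\sigma^2-2\theta E\langle\xi,H(u+\xi)\rangle+\theta^2\tau\varepsilon E\|H(u+\xi)\|^2.$$
By (18),
$$E\langle\xi,H(u+\xi)\rangle\ge\sigma^2\tau\varepsilon h'(\rho)-K\tau\varepsilon^{3/2}(1+\rho).$$
The Lipschitz property and the inequality $(a+b)^2\le a^2/\theta+b^2/(1-\theta)$ give
$$\theta^2E\|H(u+\xi)\|^2\le\theta h(\rho)^2+K\sqrt\varepsilon.$$

In the resulting bound for $n\Delta$, the coefficient of $\sigma^2$ is $1-2\theta\tau\varepsilon h'(\rho)$, which is nonnegative for $\varepsilon\le\gamma$. By (7) we may replace $\sigma^2$ by $1-\varepsilon\rho^2$. Using $\sqrt\varepsilon\rho\le1$ and (17), we obtain
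$$n\Delta\le1-\varepsilon\rho^2+\tau\varepsilon\big[\theta W(\rho)+K\sqrt\varepsilon(1+\rho)\big].$$
Since $W(\rho)\ge\rho^2-1/\gamma$, the bracket is at most $W(\rho)+K\sqrt\varepsilon$.

Let $\ell=\min(1,\gamma+\rho^2)\in[\gamma,1]$. Then $W(\rho)=(\gamma+\rho^2-\ell)-1/\ell$, where the first term is nonnegative. As $\tau\le1$,
$$n\Delta\le1+\varepsilon(\gamma-\ell-\tau/\ell)+K\varepsilon^{3/2},\qquad \sigma^2\le1+\varepsilon(\gamma-\ell).$$
Choose $A=1/(\varepsilon\ell)$. Then
$$\frac A{A+1}\ge1-\varepsilon\ell,\qquad \frac A{A+1}\cdot\frac n{n+A}\ge1-\varepsilon(\ell+\tau/\ell).$$
By (1), these bounds imply
$$R_{n,m}(d^\nu,P)\le(1+\gamma\varepsilon+K\varepsilon^{3/2})\,\varphi_A(n,m).$$
This also holds for $m=0$. The number $A$ depends on $P$ but not on $(n,m)$, so averaging over $f$ proves (a).

(b) Put $n=\nu^2$ and $m=\nu^3$. Let $d$ have price at most $k$. Write $\Delta_i(P)=E_P\|d/m-p\|^2$ for the sizes $(i,m)$.

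For $t\ge1$, consider the law with $M=m$ and $N\in\{\nu,n\}$, with probabilities proportional to $\nu$ and $(t^2-1)n$. Bound $v(f)$ by (10), taking $b(n,m)=m$ and $b(\nu,m)=ma$ with $a=1-\varepsilon(t-\varepsilon)$. This gives
$$\frac{\nu+(t^2-1)n}{m^2}\,v(f)\le\max\big\{t^2\varepsilon^2+a^2+t^2-1,\ (t-\varepsilon)^2\big\}.$$
Hence, for all $P$ and all $t\ge1$,
$$\nu\Delta_\nu(P)+(t^2-1)n\Delta_n(P)\le k(t^2-2\varepsilon t+4\varepsilon^2t^2).\tag{19}$$
This inequality does not use the diameter condition.

Now choose $y_\pm$ with $\|z(y_+)-z(y_-)\|^2\ge4(1-\varepsilon^2)$. Let $P_u$ give them the masses $(1\pm\vartheta)/2$, where $\vartheta=\sqrt\varepsilon u$. One observation has Fisher information $I(\vartheta)=1/(1-\vartheta^2)$.

We apply the van Trees inequality [6]. For a smooth prior density $\pi$ with compact support in $(-1,1)$, it says that any estimator of $\vartheta$ from $i$ observations has Bayes risk at least $(i\int I\pi+\int\pi'^2/\pi)^{-1}$. Project $d/m$ on the line through $z(y_\pm)$, and give $u$ a density proportional to $\chi^2$, for a fixed $\chi\in C_c^\infty(R)$. Using $(1+s)^{-1}\ge1-s$, we get for $i\ge\nu$
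$$i\int\Delta_i(P_u)\chi^2\,du\ge\int(1-\varepsilon u^2)\chi^2\,du-\frac4{i\varepsilon}\int\chi'^2\,du-O(\varepsilon^2),\tag{20}$$
where the implied constant depends only on $\chi$.

Suppose that $k=1+g\varepsilon$ is achievable for infinitely many $\nu$, where $0<g<\gamma$. Fix $\chi$ and a smooth function $t(u)>1$. Put $P=P_u$ and $t=t(u)$ in (19), and integrate against $\chi^2$. Apply (20) to $\chi$ with $i=\nu$, and to $\sqrt{t^2-1}\,\chi$ with $i=n$. The terms $\int t^2\chi^2$ cancel. Dividing by $\varepsilon$ and letting $\nu\to\infty$ leaves
$$\int\Big(4\chi'^2+\big[(g+u^2)t^2-2t\big]\chi^2\Big)du\ge0.$$
Let $t$ tend uniformly to $\max\{1,1/(g+u^2)\}$. Since $\chi$ is arbitrary, $e(g)\ge0$, which contradicts $g<\gamma$. Together with (a), this proves (b).

(c) Keep $n$ and $m$ as in (b). We may assume that $d_b$ has price $k\le1+\varepsilon/2$. With $a_i=b(i,m)/m$,
$$\Delta_i=a_i^2\sigma^2/i+(1-a_i)^2\|p\|^2.$$
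Let $\|p\|\to1$ in (19). The choice $t=1$ gives $a_\nu\ge1-\varepsilon$, and $t=2$ gives $a_n\ge1-K\varepsilon^2$. Next take $t=2$ and $\sigma^2\to1$, as Lemma 1 allows. Then
$$4-2\varepsilon-K\varepsilon^2\le a_\nu^2+3a_n^2\le k(4-4\varepsilon+16\varepsilon^2).$$
Thus $k\ge1+\varepsilon/2-K\varepsilon^2$. □

## 6. Examples

The first three examples give reducible classes, for which Theorem 1 supplies an exactly minimax predictor. The fourth is infinite dimensional.

**Example 1.** Let $M=m$ and $n_1<n_2<\cdots$. Suppose that $N\ge n_1$ and that only the probabilities of the groups $[n_i,n_{i+1})$ are known. The last group may be unbounded. Rounding down to $n_i$ is a reduction, so a minimax predictor has $b=mn_i/(n_i+A_0)$ throughout the $i$th group.

The predictor of [15] for the rounded law can fail here. Take $m=2$ and the single group $N\ge1$. Then $A_0=3$ and the minimax risk is $9r^2/4$. Under $N=3$, that predictor has maximal risk at least $7r^2/3$.

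**Example 2.** Let $M=m\ge2$, and suppose that we know only $EN$ and integer bounds $\nu\le N\le L$, with $\nu<L$. Send $n$ to $L$ with probability $(n-\nu)/(L-\nu)$, and to $\nu$ otherwise. This reduces the class to its member supported on $\{\nu,L\}$. For $\nu=0$ and $\pi=EN/L>0$, the resulting minimax predictor is
$$mp_0+\frac m{L+A_0}\sum_{j=1}^N\big(z(U_j)-p_0\big).$$
By (13), $A_0=0$ if $1-\pi\ge1/m+\pi/L$. Otherwise $A_0$ is the positive root of
$$(\pi-1+1/m)(L+A)^2=\pi(A^2-L).$$

**Example 3.** Suppose that $N$ of $L$ units respond, independently of their values, and that we predict the total of the other $M=L-N$. We know $EN<L$ and that $N\ge\nu$, where $1\le\nu<L$. The kernel of Example 2, with $M'=L-N'$, satisfies (4). Hence
$$Mp_0+\frac{M\nu}{\nu+A_0}(\bar Z-p_0)$$
is minimax, where $A_0$ maximizes $\varphi_A(\nu,L-\nu)$. The same predictor serves for every value of $EN$.

**Example 4.** Let $\mathcal Y=R$, let $\Lambda$ be a finite nonzero Borel measure, and put $z(y)=\mathbf 1_{[y,\infty)}\in L^2(\Lambda)$. Then $Y$ is the unnormalized empirical distribution function of the second sample. The related estimation problem for a fixed size was studied by Phadia [11]. Here $p_0\equiv1/2$, $r^2=\Lambda(R)/4$, and the range of $z$ has diameter $2r$. All four theorems therefore apply, including Theorem 4(b).
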